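# Minimax Reinforcement Learning of a Deterministic System from Noisy Data, with and without Resets

Claude

*Autonomous unpublished manuscript*

*Abstract:* We consider learning the optimal policy of an ordinary differential equation from trajectories of a stochastic differential equation with the same drift. The existing smoothing method for this problem resets the state at every step, and its sample complexity is unknown. We determine the minimax regret when the drift is Lipschitz and the optimal value function is one of $e^K$ candidates whose greedy policies satisfy a coverage condition. With observation time $T$ and $N$ resets, in dimension $d\ge6$, it equals
$$\min\Big\{(K/T^2)^{1/(d+4)},\ (K/T)^{1/6},\ (K/T)^{1/2}\vee(K/(N+1))^{1/4}\Big\}$$
up to a factor $T^{o(1)}$, for $K\le T^{d/(d+2)}$. The upper bound holds in every dimension. Thus one trajectory of length about $K\epsilon^{-6}$ suffices for regret $\epsilon$. About $K\epsilon^{-4}$ resets reduce the time to $K\epsilon^{-2}$, and substantially fewer resets do not help. The main tool is a theorem showing that one diffusion path can replace any fixed number of independent restarts from its current state.

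*Key words and phrases:* Brownian bridge, double sampling, HJB equation, minimax regret, nonparametric smoothing, reinforcement learning, resets, temporal difference.

## 1. Introduction

Reinforcement learning (RL) in continuous time goes back at least to the temporal-difference (TD) method of Doya (2000) for ordinary differential equations (ODEs). A parallel theory has been developed for stochastic differential equations (SDEs); see Jia and Zhou (2022). In both, the data come from the system that is to be controlled.

Jiang, Hu, Wang, and Wu (2025) separated these two roles. Their target is the optimal policy of an ODE, while their data come from an SDE with the same drift. At each step their method generates several noisy states, smooths them, and continues from the smoothed state. They proved that the optimal values and policies of the smoothed process converge to those of the ODE. Continuing from a smoothed state is a *reset*, which a simulator permits but a physical system usually does not. Their work leaves open how much noisy data the problem requires and whether resets are needed.

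One can avoid resets by estimating the drift (Dalalyan and Reiss, 2007; Nickl and Ray, 2020), but the usual rate for a Lipschitz drift is only $T^{-1/(d+2)}$. Model-free methods try to do better by using a class of candidate value functions. In general Markov decision processes, a correctly specified class and good data coverage are not enough for sample-efficient offline learning (Foster et al., 2022). Policy evaluation remains hard with trajectory data (Jia et al., 2024). Xie and Jiang (2021) obtain a positive result by bounding transition densities, which a deterministic flow does not have. For diffusions, Mou (2026) proves oracle inequalities for general function classes, and Yao et al. (2026) analyze policy iteration with linear features. Both assume that the system to be controlled is uniformly elliptic, so neither applies to an ODE target.

This paper determines the minimax regret for the ODE target as a joint function of the observation time, the number of resets, and the size of the value class. Three kinds of smoothing appear: over space, over the recent past of the trajectory, and over restarts. The best of the three is optimal up to a subpolynomial factor among all adaptive experiments. Smoothing over the past gives a rate whose exponent does not depend on the dimension.

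Section 2 recalls the control problem and the double sampling difficulty. Section 3 states the minimax theorem. Section 4 develops the three smoothing methods and their theory, and Section 5 constructs a least favorable task. Section 6 discusses limitations. Complete proofs follow in the Supplementary Materials.

## 2. Brief review of continuous-time reinforcement learning

### 2.1 The deterministic control problem

The state space is the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. The action set $\mathcal A$ is a compact subset of a Euclidean space and contains $0$. As in Doya (2000) and Jiang et al. (2025, equation (3.12)), the dynamics are affine in the action:
$$\dot x_t=f(x_t)+G(x_t)a_t.\tag{2.1}$$
A policy is a Lipschitz map $\pi:\mathbb T^d\to\mathcal A$, with no restriction on its Lipschitz constant. Given a reward $r$, a discount rate $\beta>0$, and an initial law $\rho$, its value and occupation measure are
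$$J(\pi)=\int\rho(dx_0)\int_0^\infty e^{-\beta t}r(x_t,\pi(x_t))\,dt,\qquad m^\pi(B)=\beta\int\rho(dx_0)\int_0^\infty e^{-\beta t}1_B(x_t)\,dt.$$
Let $J^*=\sup_\pi J(\pi)$. For $V\in C^1$, the Hamilton–Jacobi–Bellman (HJB) residual is
$$R_V=f\cdot\nabla V+c_V,\qquad c_V(x)=\max_{a\in\mathcal A}\{r(x,a)+G(x)a\cdot\nabla V(x)\}-\beta V(x).$$
A greedy policy $\pi_V$ attains this maximum. Neither $c_V$ nor $\pi_V$ involves $f$. Differentiating $e^{-\beta t}V(x_t)$ gives
$$J(\pi)-\int V\,d\rho=\frac1\beta\int\{r(\cdot,\pi)+(f+G\pi)\cdot\nabla V-\beta V\}\,dm^\pi\le\frac1\beta\int R_V\,dm^\pi,\tag{2.2}$$
with equality for $\pi=\pi_V$. In particular, $\pi_V$ is optimal if $R_V=0$.

### 2.2 TD errors and double sampling

The noisy version of (2.1) is
$$dX_t=\{f(X_t)+G(X_t)\alpha_t\}\,dt+dW_t,\tag{2.3}$$
where $W$ is a standard Brownian motion. With $\alpha=0$, define the TD error
$$d\Delta^V_t=\nabla V(X_t)\cdot dX_t+c_V(X_t)\,dt=R_V(X_t)\,dt+\nabla V(X_t)\cdot dW_t.\tag{2.4}$$
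It uses state increments, as in Zhu (2024), and so has no second-order Itô term.

To estimate $\|R_V\|_2^2$, one would like two independent increments from the same state. This is the double sampling problem of Baird (1995). Zhu and Ying (2020) propose borrowing the next increment of the trajectory. At the scale needed here, this leaves a bias of order one. For smooth $f$ and $d=1$,
$$h^{-2}E_x[(X_h-X_0)(X_{2h}-X_h)]\to f(x)^2+f'(x)\qquad(h\to0).$$

No other local statistic removes the bias. Start at $0$, stop on leaving a small ball, and consider the drifts $f_\pm(x)=\pm e_1/(1\pm x_1)$. Their likelihood ratios against Brownian motion are $1\pm X^{(1)}$ at the stopping time. The equal mixture of the two path laws is therefore exactly Brownian, although $|f_\pm(0)|^2=1$.

## 3. Reinforcement learning with noisy data and a budget of resets

### 3.1 The framework

The agent knows $\mathcal A$, $G$, $r$, $\beta$, $\rho$, and a finite class $\mathcal V$ of candidate value functions. It does not know $f$. It observes (2.3) on $[0,T]$ and chooses its actions adaptively. At up to $N$ stopping times, it may move the state to any point. It then returns a policy $\hat\pi$, which is scored on the noise-free system (2.1).

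**Assumptions**

(A1) The functions $f$, $G$, and $r$ are bounded by $L$ and $L$-Lipschitz, and $|a|\le L$ on $\mathcal A$.

(A2) $\log|\mathcal V|\le K$. Each $V\in\mathcal V$ is $C^1$, satisfies $|V|+|\nabla V|\le L$, and is supplied with a greedy policy $\pi_V$.

(A3) (Coverage) Each $m^{\pi_V}$ has a density with $\|m^{\pi_V}\|_2\le L$.

(A4) (Realizability) Some $V\in\mathcal V$ has $R_V=0$.

No closure of $\mathcal V$ under a Bellman operator is assumed. Let $\mathfrak R(T,N,K)$ be the infimum over agents of the supremum of $E[J^*-J(\hat\pi)]$ over tasks satisfying (A1)–(A4).

Throughout, $\Lambda=\log T$ and $1\le K\le T^{d/(d+2)}$. The constants $c,C>0$ depend only on $(d,\beta,L)$ unless stated otherwise, and $T$ is sufficiently large.

### 3.2 The minimax regret

Put
$$\varepsilon_{\rm space}=\Big(\frac K{T^2}\Big)^{\frac1{d+4}},\qquad\varepsilon_{\rm time}=\Big(\frac KT\Big)^{\frac16},\qquad\varepsilon_{\rm reset}=\Big(\frac KT\Big)^{\frac12}\vee\Big(\frac K{N+1}\Big)^{\frac14},$$
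and let $\varepsilon$ be the smallest of the three.

**Theorem 1.** *For every $d\ge1$ and $N\ge0$,*
$$\mathfrak R(T,N,K)\le e^{C\sqrt{\log T}}\varepsilon.$$
*If $d\ge6$ and $L\ge L_0(d,\beta)$, then also $\mathfrak R(T,N,K)\ge c\,\varepsilon$.*

**Remark 1.** Up to subpolynomial factors, regret $\epsilon$ is attainable in dimension $d\ge6$ exactly when
$$T\ge\min\{\sqrt K\epsilon^{-2-d/2},\,K\epsilon^{-6}\}\qquad\text{or}\qquad\big(T\ge K\epsilon^{-2}\ \text{ and }\ N\ge K\epsilon^{-4}\big).$$
There is no gradual exchange of resets for time. Below $K\epsilon^{-4}$ resets, the required time is the same as with none.

**Remark 2.** For bounded $K$ and $d\ge8$, the regret exponent is $1/6$ with one trajectory, $1/4$ with one reset per unit of time, and $1/2$ with $T^2$ resets. At $K=T^{d/(d+2)}$, the rate becomes $T^{-1/(d+2)}$, which is that of estimating the drift.

## 4. Nonparametric smoothing approaches

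### 4.1 Replicates from a single trajectory

Let $\mathcal F$ be the class of drifts in (A1), and let $f_\ell(x)$ be the average of $f$ over the ball $B(x,\ell)$. Write $E_{f,\nu}$ for expectation under (2.3) with $\alpha=0$ and initial density $\nu$.

**Theorem 2.** *Fix an integer $k\ge0$ and $A>0$. For every $\tilde f\in\mathcal F$ and $1/T\le\ell\le1/(4k+4)$, there is an $(\mathbb R^d)^{\otimes k}$-valued function $\omega^{(k)}$ of the path $(X_t)_{0\le t\le1}$ with the following property. For all $f\in\mathcal F$ with $\|f-\tilde f\|_\infty\le T^{-1/(d+4)}$, all $\nu$, and all bounded $\psi$,*
$$\Big|E_{f,\nu}[\omega^{(k)}\psi(X_1)]-\int f_\ell(x)^{\otimes k}\psi(x)\,dx\Big|\le T^{-A}\|\nu\|_\infty\|\psi\|_\infty,\tag{4.1}$$
$$E_{f,\nu}|\omega^{(k)}|^2\le e^{C\sqrt{\log T}}\ell^{-2k}\|\nu\|_\infty.\tag{4.2}$$
*Here $C$ and the threshold on $T$ may also depend on $k$ and $A$.*

**Remark 3.** Restarting $k$ times from $x$, for time $\ell^2$ each, and multiplying the difference quotients estimates $f(x)^{\otimes k}$ with bias $O(\ell)$ and variance $O(\ell^{-2k})$. Theorem 2 achieves nearly the same at the current state, using only the past. The weights also remove the unknown density of that state. The pilot $\tilde f$ may have error much larger than $\ell$. The example in Section 2.2 does not apply, because the weights use the path at all scales up to the size of the torus.

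### 4.2 Procedures

Each procedure computes a score $S(V)$ that is comparable to $\|R_V\|_2^2$.

**Smoothing over space.** Take $\alpha=0$. Divide the torus into cubes $Q$ of side $\ell$, where $1/\ell$ is an integer. Let $\tau=cT\ell^d$ for a small constant $c$, and let $T_Q$ be the moment at which the time spent in $Q$ reaches $\tau$. On $Q$, put
$$\hat f=\frac1\tau\int_0^{T_Q\wedge(T/2)}1_Q(X_t)\,dX_t.\tag{4.3}$$
This is a sequential estimator of the kind used by Galtchouk and Pergamenshchikov (2001). With $\ell\asymp\Lambda^3\varepsilon_{\rm space}$, define the trace
$$e^V_t=\nabla V(X_t)\cdot\hat f(X_t)+c_V(X_t).\tag{4.4}$$

**Smoothing over the past.** Take $\alpha=0$ and compute (4.3) with $\ell\asymp T^{-1/(d+3)}$. Let $\tilde f$ be a nearest element, in supremum norm, of a fixed finite $T^{-1}$-net of $\mathcal F$. Apply Theorem 2 with $A=1$ and $\ell=\varepsilon_{\rm time}$. Let $\omega^{(k)}_t$ be the resulting weight evaluated on the path over $[t-1,t]$, and define
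$$e^V_t=\nabla V(X_t)\cdot\omega^{(1)}_t+c_V(X_t)\,\omega^{(0)}_t.\tag{4.5}$$

For either trace, cut $[T/2,T]$ into blocks of length $\Lambda^2$. Compute $\int e^V_t\,d\Delta^V_t$ over the last unit of time of each block. Divide the blocks into $\lceil8(K+\Lambda)\rceil$ consecutive groups of equal size, discarding any remainder. The score $S(V)$ is the median of the group means.

**Smoothing over restarts.** At a point $x$, restart $m$ times for duration $h$ with $\alpha=0$. Let $\hat f(x)$ be the sum of the $m$ increments divided by $mh$. This is the increment averaging of Jiang et al. (2025), with a reset after each increment. We allocate the restarts dyadically, as in Levin's work investment strategy (Goldreich, 2017).

Let $\eta_j=2^j\Lambda^3\varepsilon_{\rm reset}$, from $j=0$ up to the first $j$ with $\eta_j\ge1$. At level $j$, draw $n_j=\lceil CK\Lambda4^j\rceil$ uniform points, and use $h_j=\eta_j^2/\Lambda^3$ and $m_j=\lceil h_j^{-2}\rceil$. Let $\hat p_j(V)$ be the fraction of these points at which $|\hat f\cdot\nabla V+c_V|>2\eta_j$, and put
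$$S(V)=\sum_j\eta_j^2\,\hat p_j(V).\tag{4.6}$$

Table 1: Pseudo code for learning the noise-free policy

| | |
|---|---|
| Input | Budgets $T$ and $N$, and the class $\mathcal V$. |
| Step 1 | Find the smallest of $\varepsilon_{\rm space}$, $\varepsilon_{\rm time}$, and $\varepsilon_{\rm reset}$. |
| Step 2 | Compute the scores from (4.4), (4.5), or (4.6), respectively. |
| Step 3 | Choose $\hat V\in\arg\min_VS(V)$ and return $\pi_{\hat V}$. |

### 4.3 Asymptotic theory

The guarantee for Table 1 allows a misspecified class.

**Theorem 3.** *Under (A1)–(A2), the procedure respects both budgets and, with probability at least $1-C/T$,*
$$\|R_{\hat V}\|_2\le C\min_{V\in\mathcal V}\|R_V\|_2+e^{C\sqrt{\log T}}\varepsilon.$$
*If (A3) also holds, then $J(\pi)-J(\pi_{\hat V})\le(2L/\beta)\|R_{\hat V}\|_2$ for every policy $\pi$ with $\|m^\pi\|_2\le L$.*

**Remark 4.** Suppose that $\rho$ has a bounded density and that the closed-loop vector fields have divergence at least $-\kappa$. By Liouville's formula, $m^{\pi_V}$ is bounded in $L^q$ whenever $\kappa(1-1/q)<\beta$. Thus (A3) holds, for a suitable $L$, if $\kappa<2\beta$. For larger $\kappa$, Hölder's inequality with such a $q\in(1,2)$ bounds the regret under (A4) by a multiple of $\|R_{\hat V}\|_2^{2(1-1/q)}$. We do not claim that this last bound is sharp.

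## 5. A least favorable RL task

In each of about $K$ regions, we construct two candidates $V_+$ and $V_-$ that call for different actions. The drift has many small bumps with hidden signs. After averaging over the signs, the two hypotheses differ only on a thin set. The averaged flow would carry the state to that set, but the bumps divert the true flow, so that coverage holds.

Hiding a violation of coverage in an averaged model is an idea of Foster et al. (2022). Bumps with random signs, and the exponent $2/(d+4)$, are classical in nonparametric testing (Ingster and Suslina, 2003).

### 5.1 The setup

Let $d\ge6$ and $w=1/\lfloor K^{1/d}\rfloor$. For a small constant $c_0$, choose $\ell\in[c_0\varepsilon/2,c_0\varepsilon]$ such that $w/(16\ell)$ is an integer. This is possible because $\varepsilon\le T^{-1/(d+2)}\le w$.

Divide the torus into cubic *regions* of side $w$, and the regions into *cells* of side $16\ell$. For a point $x$, let $z\in[-8,8]^d$ be its displacement from the center of its cell divided by $\ell$, and put $\bar z=(z_1,z_2,z_3)$. Let $y\in\mathbb R^{d-3}$ consist of the last $d-3$ coordinates of its displacement from the center of its region. Take
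$$G=\operatorname{diag}(0,0,\ell,w,\dots,w),\qquad\mathcal A=[-C_0,C_0]^d.$$
In any dimension, $\chi_j$ denotes a smooth $[0,1]$-valued function that equals one when $|\cdot|_\infty\le j$ and is supported in $\{|\cdot|_\infty<j+1\}$.

**Candidates.** Let $q$ be smooth and even, with $q=1$ on $[0,1/4]$ and $q=-1$ on $[3/4,5/4]$. Put $\langle y\rangle=(|y|^2+\ell^2)^{1/2}$ and $H(y)=(1/3-\langle y\rangle/w)_+^3$. Define
$$V_+=\ell\{C_1z_3\chi_6(\bar z)+q(z_1)e^{z_3}\chi_5(\bar z)H(y)\},\qquad V_-=\ell\{C_1z_3\chi_6(\bar z)-q(z_2)e^{z_3}\chi_5(\bar z)H(y)\}.$$
Let $u=(V_+-V_-)/2$ and $\bar V=(V_++V_-)/2$. Choose $C_1$ so that $\partial_{x_3}\bar V\ge1$ on the support of $u$.

**Policies.** Put $\eta=\chi_1(y/\ell)$; its support is the thin set. The vector field
$$v_0(y)=-\frac{\beta w}3\Big(\frac13-\frac{\langle y\rangle}w\Big)_+\frac{\langle y\rangle\,y}{|y|^2}$$
acts on the last $d-3$ coordinates and satisfies $v_0\cdot\nabla H=\beta H$. Hence
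$$v=(1-\eta)\{\chi_4(\bar z)\beta\ell e_3+(1-\chi_4(\bar z))v_0\}\quad\text{satisfies}\quad v\cdot\nabla u=\beta(1-\eta)u.\tag{5.1}$$
Fix two more smooth $[0,1]$-valued cutoffs.

- $\kappa_0(\bar z)$ equals one when $|z_1|,|z_2|\le1/8$ and $|z_3+5/2|\le1$. It vanishes unless $|z_1|,|z_2|\le1/4$ and $|z_3+5/2|\le3/2$.
- $b_0(z_1,z_2)$ equals one within supremum distance $1/8$ of the four points $(\pm1,0),(0,\pm1)$, and vanishes beyond distance $1/4$ from them.

Put $\kappa=\kappa_0H$ and $b=b_0\,(1-|z_3-2|/2)_+$. Then $\kappa u\ge0$ and $bu=0$. Define $\pi_\pm$, with first two coordinates zero, by
$$G\pi_\pm=(1\pm\kappa)(1-b)v.$$
Choose $C_0=C_0(d,\beta)$ so that these policies take values in $\mathcal A$.

**Reward.** Let $\Psi=\beta\eta u\,e_3/\partial_{x_3}\bar V$, extended by zero outside the support of $u$. Set
$$r_\pm(x,a)=\beta V_\pm-(Ga\pm\Psi)\cdot\nabla V_\pm,\qquad D=\frac{r_+-r_-}2,\qquad\lambda=\beta\kappa(1-\eta)u,$$
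$$r=\frac{r_++r_-}2-\max\{|D|,\lambda\}.$$

**Drift and initial law.** Call a cell *active* if it lies in $\{w/8\le|y|\le w/4\}$. Let $\gamma$ be smooth and supported in $[-1,0]$, with integral $\beta$. On the active cell $j$, put $\varphi_j=\ell\gamma(z_3)\chi_2(z)$. Given signs $\theta_k$ for the regions and $\zeta_j$ for the active cells, the drift on region $k$ is
$$f=\Psi+\sum_j\zeta_j\varphi_je_2\quad\text{if }\theta_k=+,\qquad f=-\Psi+\sum_j\zeta_j\varphi_je_1\quad\text{if }\theta_k=-.$$
The class $\mathcal V$ consists of all functions $V_\theta$ equal to $V_{\theta_k}$ on region $k$, with policies $\pi_\theta$ defined likewise. The law $\rho$ is uniform on the points of active cells with $|z_1|,|z_2|\le1/8$, $-3\le z_3\le-2$, and $|z_i|\le1$ for $i\ge4$.

### 5.2 The lower bound

**Theorem 4.** *If $c_0=c_0(d,\beta)$ is small enough, all these tasks satisfy (A1)–(A4) with $L=L_0(d,\beta)$. When the signs are independent and uniform, every agent with time $T$ and at most $N$ resets has expected regret at least $c\,\varepsilon$.*

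**Remark 5.** The agent may choose its actions and resets adaptively, and its output need not be greedy for any candidate. Only the signs are hidden from it.

## 6. Concluding remarks

Resets are not needed to learn a noise-free optimal policy at a rate whose exponent is independent of the dimension. They are needed for the parametric rate, and Theorem 1 gives their number.

The results have several limitations. The constants depend on $d$, and the two bounds differ by a factor $e^{C\sqrt{\log T}}$. The weights in Theorem 2 come from a duality argument, and we give no efficient way to compute them. The lower bound requires $d\ge6$ and uses policies whose Lipschitz constants grow with $T$, so a fixed bound on these constants may permit faster rates. Finally, our noise acts on every coordinate. The reset-free results do not cover degenerate noise such as that of the pendulum studied by Jiang et al. (2025).

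## Supplementary Materials

### S1. Proof of Theorem 2

The likelihood of a path is a power series in the unknown part of the drift. We show that the terms of different degrees cannot nearly cancel in any linear combination of likelihoods. Duality then gives weights that extract the individual terms.

In this section, constants may depend on $k$ and $A$. We write $a\lesssim b$ if, for every fixed $A$, $a\le\Lambda^Cb+T^{-A}$ for large $T$. This relation is transitive.

Let $P$ be the law of Brownian motion on $\mathbb T^d$ over $[0,1]$, with a uniform initial point. Write $|x-y|$ for distance on the torus. For $t\le1$, the heat kernel satisfies
$$p_t(x,y)\asymp t^{-d/2}e^{-|x-y|^2/(2t)},\qquad|\nabla\log p_t(x,y)|\le C(|x-y|/t+t^{-1/2}).\tag{S.1}$$
Let $\delta=T^{-1/(d+4)}$, and let $\mathcal G$ be the set of $2L$-Lipschitz vector fields $g$ with $\|g\|_\infty\le\delta$. Put $d\tilde X=dX-\tilde f(X)\,dt$ and $\xi_I(g)=\int_Ig(X)\cdot d\tilde X$. The Girsanov density $\mathcal E^f$ of the drift $f=\tilde f+g$ factors as
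$$\mathcal E^f=\mathcal E^{\tilde f}Z^g,\qquad Z^g=\exp\Big\{\xi_{(0,1)}(g)-\frac12\int_0^1|g(X_t)|^2dt\Big\}=\sum_{k\ge0}Y_k(g)_1,$$
where $Y_0=1$ and $Y_k(g)_t=\int_0^tY_{k-1}(g)_u\,g(X_u)\cdot d\tilde X_u$.

Until the duality step, we condition on $(X_0,X_1)=(x_0,x_1)$. The norm $\|\cdot\|$ is that of $L^2$ under this bridge, and all bounds are uniform in the endpoints.

Under the bridge, $|X_u-X_t|/\sqrt{t-u}$ has uniformly Gaussian tails. For fixed $t$, enlarge the filtration on $[0,t)$ by the path after time $t$. Then
$$d\tilde X_u=dB_u+h_u\,du,\qquad h_u=\nabla\log p_{t-u}(X_u,X_t)-\tilde f(X_u),\tag{S.2}$$
where $B$ is a Brownian motion. By (S.1), $\sqrt{t-u}\,|h_u|$ also has uniformly Gaussian tails. Hence $\xi_{(0,t)}(g)/\delta$ is uniformly sub-Gaussian. Cauchy's estimate for the stochastic exponential of $\lambda g$, on the circle $|\lambda|=1/\delta$, gives
$$\|Y_k(g)_t\|_{L^4}\le C\delta^k\quad\text{for all }k\text{ and }t,\text{ with }C\text{ independent of }k.\tag{S.3}$$

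Fix finitely many $g_i\in\mathcal G$ and real numbers $c_i$ with $\sum|c_i|\le1$. Define
$$M_k=\sum_ic_iY_k(g_i)_1,\qquad F_k(y_1,\dots,y_k)=\sum_ic_i\,g_i(y_1)\otimes\dots\otimes g_i(y_k),$$
$$\Gamma_k^2=\int_{[0,1]^k}E|F_k(X_{t_1},\dots,X_{t_k})|^2\,dt,\qquad\Gamma_0=|M_0|.$$

**Lemma 1.** $\|M_k\|\lesssim\Gamma_k$.

*Proof.* Let $H$ be adapted to the filtration in (S.2), with $\sup_u\|H_u\|_{L^4}\le C$. Splitting according to whether $\sqrt{t-u}\,|h_u|\le\Lambda$ gives
$$\|H_u\cdot h_u\|\le(t-u)^{-1/2}(\Lambda\|H_u\|+Ce^{-c\Lambda^2}).$$
Integrate this bound, using Cauchy–Schwarz where $t-u\ge T^{-4A}$ and $\|H_u\|\le C$ elsewhere. Together with the Itô isometry, this yields
$$\Big\|\int_0^tH\cdot d\tilde X\Big\|^2\lesssim\int_0^t\|H_u\|^2du.$$
Apply this inequality for $j=k,k-1,\dots,1$, with $t=t_{j+1}$ and $t_{k+1}=1$, to
$$H^{(j)}_u=\sum_ic_iY_{j-1}(g_i)_u\;g_i(X_u)\otimes g_i(X_{t_{j+1}})\otimes\dots\otimes g_i(X_{t_k}).$$
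The integral of $H^{(k)}$ is $M_k$. For $j<k$, the integral of $H^{(j)}$ is $H^{(j+1)}_{t_{j+1}}$. Finally, $H^{(1)}_{t_1}=F_k(X_{t_1},\dots,X_{t_k})$. ∎

For a time interval $I$, let $Q_I(g)$ be the variance of $\xi_I(g)$ given the positions at the two ends of $I$. Write $[g]_B$ for the root mean square of $g$ over a set $B$. Put $\mathcal L=\frac12\Delta+\tilde f\cdot\nabla$ and
$$O_{y,s}(g)=\min\big\{[g-\nabla\phi]^2_{B(y,s)}:\ \phi\in H^1(B(y,s)),\ \mathcal L\phi\text{ is constant}\big\}.$$
Both $Q_I$ and $O_{y,s}$ are nonnegative quadratic forms. The next two lemmas hold for every Lipschitz vector field $g$.

**Lemma 2.** *(i) Suppose that $|I|=\tau$ and that the end positions are at most $\Lambda\sqrt\tau$ apart. Let $s=\sqrt\tau/\Lambda$, and let $y$ be within $s$ of one end position. Then $s^2O_{y,s}(g)\le CQ_I(g)$.*

*(ii) If $|I|\ge c$, then $\|g\|^2_{L^2(\mathbb T^d)}\le CQ_I(g)$.*

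*Proof.* Take $I=(0,\tau)$, with end positions $z$ and $z'$. Let $b(u,x)=\nabla_x\log p_{\tau-u}(x,z')$ be the drift of the bridge. Put $h(u,x)=E[\xi_{(u,\tau)}(g)\mid X_u=x,X_\tau=z']$ and $e=g+\nabla h$. The backward equation and Itô's formula give
$$\partial_uh+\mathcal Lh=-(b-\tilde f)\cdot e,\qquad Q_I(g)=\int_0^\tau\!\!\int|e(u,x)|^2\,\frac{p_u(z,x)p_{\tau-u}(x,z')}{p_\tau(z,z')}\,dx\,du.$$

For (i), let $B=B(y,s)$. Let $J=[s^2,2s^2]$ if $y$ is near $z$, and $J=[\tau-2s^2,\tau-s^2]$ otherwise. By (S.1), on $J\times B$ the bridge density is at least $cs^{-d}$ and $|b-\tilde f|\le C/s$. Thus $\bar e=[e]_{J\times B}$ satisfies $s^2\bar e^2\le CQ_I(g)$.

Choose a smooth probability density $\chi$ supported in $J$, with $|\chi|\le Cs^{-2}$ and $|\chi'|\le Cs^{-4}$. Put $\bar h=\int\chi h\,du$. Then $[g+\nabla\bar h]_B\le C\bar e$ and
$$\mathcal L\bar h=\int\chi'h\,du-\int\chi\,(b-\tilde f)\cdot e\,du.$$
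Since $\int\chi'=0$, the first term has gradient $\int\chi'e\,du$. Poincaré's inequality therefore gives
$$\mathcal L\bar h=\text{constant}+F,\qquad[F]_B\le C\bar e/s.$$
For small $s$, the Dirichlet problem $\mathcal Lv=F$, $v\in H^1_0(B)$, is coercive, and its solution satisfies $[\nabla v]_B\le Cs[F]_B\le C\bar e$. Taking $\phi=v-\bar h$ proves (i).

For (ii), use $B=\mathbb T^d$ and let $J$ be the middle third of $I$. The same argument gives $\bar e^2\le CQ_I(g)$ and $[g+\nabla\bar h]_B+[F]_B\le C\bar e$. The invariant density $\tilde\mu$ of $\mathcal L$ lies between two positive constants. Multiply the equation for $\bar h$ by $(\bar h-\int\bar h\tilde\mu)\tilde\mu$ and integrate. The constant disappears, and Poincaré's inequality gives $[\nabla\bar h]_B\le C[F]_B$. Hence $[g]_B\le C\bar e$. ∎

A short bridge controls $g$ only modulo the gradients in the definition of $O_{y,s}$. The next lemma recovers these gradients from larger scales, by a telescoping argument of Campanato type.

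**Lemma 3.** *Let $1/\Lambda\ge s_1>\dots>s_n>s_{n+1}$, with $s_1\ge\Lambda^{-C}$, $n\le C\Lambda$, and $2\le s_j/s_{j+1}\le\Lambda^C$. Then the average $\bar g(y)$ of $g$ over $B(y,s_{n+1})$ satisfies*
$$|\bar g(y)|^2\le\Lambda^{C'}\Big\{\|g\|^2_{L^2(\mathbb T^d)}+\sum_{j=1}^nO_{y,s_j}(g)\Big\}.$$

*Proof.* Suppose that $\mathcal L\phi$ is constant on $B(y,s)$. Testing against a bump function bounds the constant by $Cs^{-1}[\nabla\phi]_{B(y,s)}$. The interior gradient estimate (Gilbarg and Trudinger, 2001, Chapter 8) then gives
$$\sup_{B(y,s/2)}|\nabla\phi|\le C[\nabla\phi]_{B(y,s)}.$$
Let $\phi_j$ attain $O_j=O_{y,s_j}(g)$. We have
$$[\nabla\phi_1]_{B(y,s_1)}\le\Lambda^C\|g\|_{L^2},\qquad[\nabla(\phi_{j+1}-\phi_j)]_{B(y,s_{j+1})}\le\Lambda^C\big(\sqrt{O_j}+\sqrt{O_{j+1}}\big).$$
Apply the interior estimate to $\phi_1$ and to each difference, and sum. This bounds $|\nabla\phi_n|$ on $B(y,s_{n+1})$ by $\Lambda^C(\|g\|_{L^2}+\sum_j\sqrt{O_j})$. On that ball, $[g-\nabla\phi_n]\le\Lambda^C\sqrt{O_n}$. Cauchy–Schwarz completes the proof. ∎

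**Lemma 4.** $\Gamma_k\lesssim\|M_0+\dots+M_k\|$.

*Proof.* The case $k=0$ is trivial. Let $k\ge1$ and $\Sigma_k=M_0+\dots+M_k$.

*Step 1: isolating the top degree.* Let $E_I$ denote expectation over the bridge inside $I$, given the rest of the path. For a set $S=\{I_1,\dots,I_k\}$ of disjoint open intervals, put $D_S=\prod_{I\in S}(1-E_I)\Sigma_k$.

The variable $Z^{\lambda g}$ factors over these intervals and their complement, and the factor for $I$ is $1+\lambda\xi_I(g)+O(\lambda^2)$. Comparing powers of $\lambda$ shows that the operator annihilates $M_0,\dots,M_{k-1}$ and that
$$D_S=\sum_ic_i\prod_{I\in S}\{\xi_I(g_i)-E_I\xi_I(g_i)\}.$$
By conditional independence of the bridges,
$$\|D_S\|^2=E\,(Q_{I_1}\otimes\dots\otimes Q_{I_k})(F_k).\tag{S.4}$$
If $\mathcal J$ is a finite family of disjoint intervals, the $D_S$ with $S\subset\mathcal J$ are orthogonal components of $\Sigma_k$ in its Hoeffding decomposition (Efron and Stein, 1981). Hence
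$$\sum_{S\subset\mathcal J,\ |S|=k}\|D_S\|^2\le\|\Sigma_k\|^2.\tag{S.5}$$

*Step 2: summing over scales.* Let $s_*=T^{-A}$, $\tau_n=\Lambda^{-5n}$, and $\sigma_n=\sqrt{\tau_n}/\Lambda$. Use the levels $n\ge1$ for which $\sigma_n\ge2s_*$; there are at most $C\Lambda$ of them. The intervals of level $n$ are the open subintervals of $[0,1]$ of length $\tau_n$ with left end in $\tau_{n+1}\mathbb Z$. The intervals of level $0$ are the $4k$ equal parts of $[0,1]$.

Each interval meets at most $C\Lambda^6$ others of equal or greater length. Select every interval independently with probability $\Lambda^{-7}$. Keep a selected interval if it meets no other selected interval of equal or greater length. The kept intervals are disjoint, and any given $k$ disjoint intervals are all kept with probability at least $\Lambda^{-7k}/2$. Averaging (S.5) gives
$$\sum_S\|D_S\|^2\le2\Lambda^{7k}\|\Sigma_k\|^2,\tag{S.6}$$
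where the sum is over all sets of $k$ disjoint intervals from these levels.

*Step 3: assigning intervals to times.* Fix $t=(t_1,\dots,t_k)$. Call a level $n\ge1$ bad if some $|t_i-t_j|$ lies in $[\tau_{n+1},3\tau_n]$. At most $k^2$ levels are bad.

We form a list $\mathcal I_i(t)$ for each $i$. For every level $n\equiv i\pmod k$ that is not bad, include one interval of level $n$ whose distance from $t_i$ lies in $[3\tau_{n+1},4\tau_{n+1}]$. Take it to the right of $t_i$ if $t_i\le1/2$, and to the left otherwise.

Intervals from different lists are disjoint. Indeed, suppose that they belong to lists $i$ and $j$ and have levels $n<n'$. All points of the first are at distance between $3\tau_{n+1}$ and $2\tau_n$ from $t_i$. The second lies within $2\tau_{n+1}$ of $t_j$. Since $n$ is not bad, $|t_i-t_j|$ is either below $\tau_{n+1}$ or above $3\tau_n$, and neither case allows an intersection.

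The intervals chosen so far meet at most $2k$ intervals of level $0$. Add to each list a different one of the remaining intervals of level $0$.

*Step 4: bounding the kernel.* Outside an event of probability $Ce^{-c\Lambda^2}$, every listed interval of positive level satisfies the hypotheses of Lemma 2(i), with $y=X_{t_i}$ and $s=\sigma_n$. Here we use $\Lambda\sqrt{4\tau_{n+1}}\le\sigma_n$. The gaps between the levels in a list, including the gaps at both ends, are at most $k(k^2+1)$. Let $\bar g$ denote averages over balls of radius $s_*$. Lemmas 2 and 3 give, simultaneously for all $g$,
$$|\bar g(X_{t_i})|^2\le\Lambda^C\sum_{I\in\mathcal I_i(t)}|I|^{-1}Q_I(g).$$

Inequalities between nonnegative quadratic forms are preserved by tensor products. Averaging $F_k$ in each variable changes it by at most $Cs_*$. Therefore, outside the same event,
$$|F_k(X_{t_1},\dots,X_{t_k})|^2\le Cs_*^2+\Lambda^C\sum_{I_1\in\mathcal I_1(t),\dots,I_k\in\mathcal I_k(t)}\frac{(Q_{I_1}\otimes\dots\otimes Q_{I_k})(F_k)}{|I_1|\cdots|I_k|}.$$
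On the exceptional event, use $|F_k|\le1$. A given tuple of intervals occurs only for a set of $t$ of volume at most $C|I_1|\cdots|I_k|$. Take expectations, integrate over $t$, and apply (S.4) and (S.6). ∎

*Proof of Theorem 2.* Lemmas 1 and 4 give $\|M_j\|\lesssim\|\Sigma_j\|$, and hence $\|\Sigma_{j-1}\|\lesssim\|\Sigma_j\|$. By (S.3), $\|\Sigma_n-\sum_ic_iZ^{g_i}\|\le C\delta^{n+1}$. Descending from a sufficiently large fixed $n$, we obtain
$$\Gamma_j\lesssim\Big\|\sum_ic_iZ^{g_i}\Big\|,\qquad0\le j\le k.$$

For $t_i\in[1-2i\ell^2,1-(2i-1)\ell^2]$, the joint density of $(X_{t_1},\dots,X_{t_j})$ on $B(x_1,\ell)^j$ is at least $c\ell^{-jd}$. The average of $F_j$ over this set is therefore at most $C\ell^{-j}\Gamma_j$ in norm.

Let $\Phi(g,x)$ be one coordinate of $\{\tilde f_\ell(x)+g_\ell(x)\}^{\otimes k}$. Expanding the product and using homogeneity, we get, for arbitrary real $c_i$,
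$$\Big|\sum_ic_i\Phi(g_i,x_1)\Big|\le\Lambda^C\ell^{-k}\Big\|\sum_ic_iZ^{g_i}\Big\|+T^{-A-1}\sum_i|c_i|.$$

Now take $c_i=\psi_i(X_0,X_1)$ for bounded functions $\psi_i$, and integrate over the endpoints:
$$\Big|E_P\sum_i\psi_i\Phi(g_i,X_1)\Big|\le\Lambda^C\ell^{-k}\Big\|\sum_i\psi_iZ^{g_i}\Big\|_{L^2(P)}+T^{-A-1}\sum_i\|\psi_i\|_\infty.$$
On the vector space of finitely supported families $(\psi_g)_{g\in\mathcal G}$, this bounds a linear functional by the sum of two seminorms. By the Hahn–Banach theorem, the functional is a sum of two functionals, each bounded by one seminorm. The Riesz representation of the first gives $U\in L^2(P)$ with $\|U\|_{L^2}\le\Lambda^C\ell^{-k}$ and
$$|E_P[\psi(X_0,X_1)\{UZ^g-\Phi(g,X_1)\}]|\le T^{-A-1}\|\psi\|_\infty\qquad\text{for all }\psi\text{ and }g\in\mathcal G.$$

Replace $U$ by $U1\{|U|\le T^B\}$. By Hölder's and Markov's inequalities, this adds at most $C\|U\|_{L^2}^{3/2}T^{-B/2}\|\psi\|_\infty$ to the error, which is negligible for a large fixed $B$. Define the corresponding coordinate of $\omega^{(k)}$ as
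$$\frac U{\mathcal E^{\tilde f}\,p_1(X_0,X_1)}.$$
The test function $\nu(X_0)\psi(X_1)/p_1(X_0,X_1)$ gives (4.1).

The second moment of this coordinate is at most $C\|\nu\|_\infty E_P[U^2\Xi]$, where $\Xi=\mathcal E^f/(\mathcal E^{\tilde f})^2$. Since $\log\Xi$ is uniformly sub-Gaussian, $E_P[\Xi;\,\Xi>e^{C\sqrt\Lambda}]\le T^{-2B}$ for large $C$. Thus $E_P[U^2\Xi]\le e^{C\sqrt\Lambda}\|U\|_{L^2}^2+1$, which proves (4.2). ∎

### S2. Proof of Theorem 3

The last assertion follows from (2.2) and Cauchy–Schwarz. For the residual bound, it suffices to show that, with probability at least $1-C/T$,
$$c\|R_V\|_2^2-e^{C\sqrt\Lambda}\varepsilon^2\le S(V)\le C\|R_V\|_2^2+e^{C\sqrt\Lambda}\varepsilon^2\qquad\text{for all }V\in\mathcal V.\tag{S.7}$$
The restriction on $K$ implies $\sqrt{K/T}\le\varepsilon\le T^{-1/(d+2)}$.

A diffusion with bounded drift and identity diffusion matrix has two-sided Gaussian bounds on its transition density over bounded times (Aronson, 1967). On the torus, it follows that the invariant density satisfies $c\le\mu\le C$, and that the transition density converges to $\mu$ uniformly and exponentially fast.

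**The estimator (4.3).** Suppose that $\ell\ge1/T$ and $T\min\{\ell^{d-2},1\}\ge c\Lambda^3$. Let $O$ be the time spent in a cube $Q$ during $[t+1,t+2]$. Given the past at time $t$, it has mean of order $\ell^d$. By the Markov property, its second moment is at most
$$C\ell^d\int_0^1\min\{1,\ell^du^{-d/2}\}\,du\le C\Lambda\ell^d\max\{\ell^2,\ell^d\}.$$
Apply $e^{-\lambda O}\le1-\lambda O+\lambda^2O^2/2$ successively to blocks of length two, and optimize over $\lambda$. For a small constant in $\tau$, this gives $\Pr(T_Q>T/2)\le e^{-c\Lambda^2}$. Thus, with high probability, every $T_Q$ is at most $T/2$.

Continue the process indefinitely. The coordinates of the martingales $\int1_Q(X)\,dW$ are mutually orthogonal. By Knight's theorem, they become independent Brownian motions when each is run on the clock of its own quadratic variation (Revuz and Yor, 1999, Chapter V). Therefore, on the event above,
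$$\hat f=f+O(\ell)+\xi_Q\quad\text{on }Q,\tag{S.8}$$
where the $\xi_Q$ are unconditionally independent $N(0,I/\tau)$ vectors. With probability at least $1-1/T$, $\max_Q|\xi_Q|^2\le C\Lambda/(T\ell^d)$.

**The median of means.** Condition on the first half of the data. Suppose that, given the past at the start of each block, the block statistic has mean within $a$ of a number $m$ and second moment at most $v$. By Chebyshev's inequality for martingale differences, a group of $n$ blocks has mean within $a+2\sqrt{v/n}$ of $m$ with conditional probability at least $3/4$. The Azuma–Hoeffding inequality then gives
$$|S(V)-m|\le a+C\Lambda^2\sqrt{vK/T}\tag{S.9}$$
with probability at least $1-e^{-K}/T$. By (2.4), we may take $v$ to be a constant times a bound on the conditional mean of $(e^V_t)^2$.

**Smoothing over space.** Here $\varepsilon=\varepsilon_{\rm space}\le\varepsilon_{\rm time}$, so $T\varepsilon^{d-2}=K/(T\varepsilon^6)\ge1$. Hence (S.8) applies with $\ell\asymp\Lambda^3\varepsilon$. Up to $O(1/T)$, the conditional mean of a block statistic is
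$$\int\mu R_V^2+O(\ell\|R_V\|_2)+\sum_Q\xi_Q\cdot\int_Q\mu R_V\nabla V.$$
The last term is Gaussian with variance at most $C\|R_V\|_2^2/T$. With probability at least $1-C/T$, it is at most $C\sqrt{K\Lambda/T}\,\|R_V\|_2$ in absolute value for all $V$. We may take
$$v=C\{\|R_V\|_2^2+\ell^2+\Lambda/(T\ell^d)\}.$$
Since $\sqrt{K/(T^2\ell^d)}\le\varepsilon^2$, (S.9) and Young's inequality give (S.7).

**Smoothing over the past.** With $\ell\asymp T^{-1/(d+3)}$, (S.8) gives $\|\tilde f-f\|_\infty\le CT^{-1/(d+3)}\le T^{-1/(d+4)}$. Given the past at the start of a block, the density of $X_{t-1}$ is bounded for every $t$ in its last unit of time. Theorem 2, with $k=0,1$ and $\ell=\varepsilon$, shows that the block statistic has conditional mean
$$\int(f_\ell\cdot\nabla V+c_V)R_V\,dx+O(1/T)=\|R_V\|_2^2+O(\varepsilon\|R_V\|_2+1/T).$$
We may take $v=e^{C\sqrt\Lambda}\varepsilon^{-2}$. Since $\sqrt{K/T}=\varepsilon^3$, (S.9) gives (S.7).

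**Smoothing over restarts.** In this case $N\ge1$. The time used and the number of resets satisfy
$$\sum_jn_jm_jh_j\le CK\Lambda^5\eta_0^{-2}\le T,\qquad\sum_jn_jm_j\le CK\Lambda^7\eta_0^{-4}\le\min\{N,T^2\}.$$
With probability at least $1-1/T$, every restart at level $j$ stays within $\Lambda\sqrt{h_j}$ of its initial point, and every averaged Brownian increment in $\hat f$ is at most $\Lambda/\sqrt{m_jh_j}$. Then $|\hat f-f|\le C\Lambda\sqrt{h_j}$ at all sampled points. Each estimated residual is therefore within $\eta_j$ of the true one.

Chernoff's inequality for the uniform points now gives, with probability at least $1-C/T$ and for all $j$ and $V$,
$$\tfrac12\operatorname{vol}\{|R_V|>3\eta_j\}-4^{-j}\le\hat p_j(V)\le2\operatorname{vol}\{|R_V|>\eta_j\}+4^{-j}.$$
Multiply by $\eta_j^2$ and sum over the $O(\Lambda)$ levels. Since $R_V$ is bounded, this proves (S.7) with additive error $C\Lambda\eta_0^2$. ∎

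### S3. Proof of Theorem 4

**Step 1: regularity and realizability.** The functions $V_\pm$ are $O(\ell)$, with gradients $O(1)$ and Hessians $O(1/\ell)$. Also $|\nabla H|\le C/w$ and $|\nabla^2H|\le C/(w\ell)$. It follows that $\Psi$, $\varphi_j$, $G\nabla V_\pm$, $\Psi\cdot\nabla V_\pm$, and $\lambda$ are all $O(\ell)$, with Lipschitz constants $O(1)$. This proves (A1).

Near the boundary of a region, $V_+=V_-$, $\pi_+=\pi_-$, and $f=0$. Thus $V_\theta$ is $C^1$ and $\pi_\theta$ is Lipschitz. Moreover, $\log|\mathcal V|=w^{-d}\log2\le K$.

Since $\Psi\cdot\nabla\bar V=\beta\eta u$, we have $D=\beta(1-\eta)u-Ga\cdot\nabla u$. By (5.1) and $bu=0$, $D(x,\pi_\pm(x))=\mp\lambda(x)$. The gaps
$$g_\pm=r_\pm-r=\pm D+\max\{|D|,\lambda\}$$
therefore satisfy
$$g_\pm\ge0,\qquad g_\pm(x,\pi_\pm(x))=0,\qquad g_++g_-\ge2\lambda.\tag{S.10}$$
On the support of $\varphi_j$, $V_+$ does not depend on $x_2$ and $V_-$ does not depend on $x_1$. Hence, for the drift with signs $(\theta,\zeta)$,
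$$r+(f+Ga)\cdot\nabla V_\theta-\beta V_\theta=-g_{\theta_k}\quad\text{on region }k.\tag{S.11}$$
Thus $\pi_\theta$ is greedy for $V_\theta$ and $R_{V_\theta}=0$, which proves (A2) and (A4).

**Step 2: coverage.** The active cells occupy a fixed fraction of the torus, so $\rho$ has a bounded density. Run any candidate policy under any of the drifts, starting in the support of $\rho$. Along the trajectory, $\eta=0$, $\chi_4=1$, and $y$ is constant.

First $z_3$ increases at speed $\beta(1\pm\kappa)\ge\beta/2$ until it reaches $-1$. It then crosses $[-1,0]$ at speed $\beta$, while the bump shifts $z_1$ or $z_2$ by exactly $\zeta_j$. Afterwards $b_0=1$ and $\dot z_3=\beta(1-z_3/2)$, so $z_3$ tends to $2$.

The first two stages take bounded time and have bounded divergence. In the last stage the divergence is $-\beta/2$. The density at time $t$ is therefore at most $Ce^{\beta t/2}$, and the occupation density is bounded. This proves (A3).

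**Step 3: reduction to testing.** There is a constant $t_0>0$ such that, under any control, a trajectory starting in the support of $\rho$ satisfies
$$|z_1|,|z_2|\le1/8,\qquad|z_3+5/2|\le1,\qquad w/10\le|y|\le3w/10$$
up to time $t_0$. On this set, $f=0$ and $\lambda\ge c\ell$. This part of the trajectory does not depend on the signs.

Let $\mathcal R_k^\pm(\pi)$ be the discounted integral of $g_\pm$ up to $t_0$, integrated against $\rho$ over initial points in region $k$. By (2.2), (S.10), and (S.11),
$$J^*-J(\pi)\ge\sum_k\mathcal R_k^{\theta_k}(\pi),\qquad\mathcal R_k^+(\pi)+\mathcal R_k^-(\pi)\ge c\ell w^d.$$
Let $P_{k,\pm}$ be the law of the data given $\theta_k=\pm$, with all other signs averaged out. As in Assouad's lemma, the expected regret is at least
$$c\ell\,w^d\sum_k\{1-\mathrm{TV}(P_{k,+},P_{k,-})\}.\tag{S.12}$$

**Step 4: the information in one region.** Fix the signs outside region $k$. Let $P_\pm$ be the two laws averaged over $\zeta$ inside the region, and let $\bar P$ be the law with zero drift there. By Girsanov's theorem,
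$$\frac{dP_\pm}{d\bar P}=e^{\pm M_0-A_0/2}\prod_j\cosh(M_j)\,e^{-A_j/2}.$$
Here $j$ ranges over the active cells of the region. The $M_j$ are continuous $\bar P$-martingales with quadratic variations $A_j=\int\varphi_j(X)^2dt$. The martingale $M_0$ has quadratic variation $A_0$, the integral of $|\Psi(X)|^2$ over the time spent in the region. The agent's decision rules contribute no factor.

Put $\Theta_k=A_0+(\sum_jA_j^2)^{1/2}$, and stop when $\Theta_k$ reaches $c_1=1/100$ or at time $T$. We have $\log\cosh x\ge x^2/2-x^4/12$, $\bar EM_j^2=\bar EA_j$, and $\bar EM_j^4\le36\bar EA_j^2$. For the stopped experiment, these give
$$\mathrm{KL}(\bar P\,\|\,P_\pm)\le c_1/2+3c_1^2.$$
By Pinsker's inequality, the stopped laws $P_+$ and $P_-$ are within $1/4$ in total variation. Removing the stopping and averaging over the other signs,
$$\mathrm{TV}(P_{k,+},P_{k,-})\le\tfrac14+2\Pr\{\Theta_k(T)\ge c_1\}\le\tfrac14+200\,E\Theta_k(T).\tag{S.13}$$

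**Step 5: occupation times.** Fix all signs and any agent. Let $O=(O_j)$ be the vector of times spent in the cells. Define the norm
$$\|O\|_*=\sum_{j\text{ meeting }\operatorname{supp}\eta}|O_j|+\sum_k\Big(\sum_{j\text{ in region }k}O_j^2\Big)^{1/2}.$$
Then $\sum_k\Theta_k(T)\le C\ell^2\|O\|_*$ and $\|O\|_*\le2T$. We claim also that
$$E\|O\|_*\le C\big\{(N+1)\ell^2+T(\ell/w)^{d/2}+\ell(T/w^d)^{1/2}\big\}.\tag{S.14}$$

An Itô process with bounded adapted drift and identity diffusion matrix has the same one-time marginals as a Markov diffusion with bounded drift (Gyöngy, 1986). Aronson's upper bound thus applies between resets. Given the past at a stopping time with state $x$, the subprobability density after a further time $t\le2$ without a reset is at most $Ct^{-d/2}e^{-|x-x'|^2/(Ct)}$ at $x'$.

Cut $[0,T]$ at every reset, and whenever time $w^2$ has elapsed since the previous cut. There are at most $N+1+T/w^2$ pieces; add empty pieces to make their number deterministic. Call a piece *initial* if it begins at time zero or at a reset. Let $O^{(i)}$ be the occupation vector of piece $i$.

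For an initial piece starting at $x$, let $d_j$ be the distance from $x$ to cell $j$. The conditional mean of $O_j^{(i)}$ is at most
$$C\ell^2(1+d_j/\ell)^{2-d}e^{-d_j^2/(Cw^2)}.$$
This vector has $\|\cdot\|_*$-norm at most $C\ell^2$. Indeed, the thin set is three-dimensional, the sums $\sum_{j\in\mathbb Z^3}(1+|j|)^{2-d}$ and $\sum_{j\in\mathbb Z^d}(1+|j|)^{4-2d}$ converge for $d\ge6$, and the Gaussian factor is summable over regions. There are at most $N+1$ initial pieces.

A nonempty piece that is not initial follows a piece of length $w^2$. Condition at the start of that preceding piece, and measure $d_j$ from the state at that time. The mean of $O_j^{(i)}1\{i\text{ is not initial}\}$ is at most $Cw^2(\ell/w)^de^{-d_j^2/(Cw^2)}$. This vector has norm at most
$$Cw^2\{(\ell/w)^{d-3}+(\ell/w)^{d/2}\}\le Cw^2(\ell/w)^{d/2}\le C\ell^2.$$
Summing all these conditional means gives the first two terms of (S.14).

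Let $F$ be $O$ minus the sum of the conditional means. It is a sum of centered vectors that are orthogonal whenever their indices differ by at least two. From any moment, the expected remaining time in the current cell during the current piece is at most $C\ell^2$. Therefore
$$E|F|^2\le C\sum_iE|O^{(i)}|^2\le C\ell^2T.$$
The first sum in $\|O\|_*$ is linear on nonnegative vectors, so $F$ does not affect its expectation. By Cauchy–Schwarz, $F$ contributes at most $w^{-d/2}|F|$ to the second sum. This proves (S.14).

**Step 6: conclusion.** Since $w^{-d}\asymp K$, Step 5 gives
$$w^d\sum_kE\Theta_k(T)\le C\min\Big\{\frac{T\ell^2}K,\ \frac{(N+1)\ell^4}K+\frac{T\ell^{2+d/2}}{\sqrt K}+\Big(\frac{T\ell^6}K\Big)^{1/2}\Big\}.$$
If $\varepsilon=\sqrt{K/T}$, the first entry is at most $c_0^2$. Otherwise, $\varepsilon$ is at most each of $(K/(N+1))^{1/4}$, $\varepsilon_{\rm space}$, and $\varepsilon_{\rm time}$, and the second entry is at most $3c_0^2$. For small $c_0$, (S.13) shows that the average total variation distance is at most $1/2$. By (S.12), the expected regret is at least $c\ell$, and hence at least a constant multiple of $\varepsilon$. ∎

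### S4. Proof of Theorem 1

Under (A4), the minimum in Theorem 3 is zero, and an optimal policy is among those covered by (A3). The regret is always at most $2L/\beta$, and $1/T\le\varepsilon$, so Theorem 3 gives the upper bound in expectation. Theorem 4 gives the lower bound. ∎
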